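# When adaption helps and randomization does not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study designs for minimax estimation from function values with Gaussian noise. Plaskota showed that an adaptive design can gain by turning noise into random numbers. He asked whether adaption can also help for a problem for which randomization does not. It can. Take the Sobolev ball $H^r$ on the unit square, with integer $r\ge3$, and measure the error in $L_\infty(L_2)$. Randomization changes the order of the error neither for exact data nor for nonadaptive noisy data, but a two-stage design improves it from $n^{-(2r-1)/(4r+2)}$ to $n^{-r/(2r+2)}$.

We then characterize the gain for all bounded solid classes on finite sets, with error in any monotone norm. Up to logarithms that do not involve the dimension, nonadaptive statistical estimation is equivalent to deterministic recovery of the *truncations* of the class from exact data, and adaptive estimation is equivalent to their Monte Carlo recovery. This yields the optimal exponents for all mixed-norm Sobolev classes of integer smoothness $r>\sum 1/p_i$ and all mixed-norm losses. For linear functionals on bounded convex solid classes on finite sets, the answer to Plaskota's question is negative.

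## 1 Introduction

For fixed designs, minimax estimation is closely related to optimal recovery in the worst case setting. Donoho (1994) established this for linear functionals, and Donoho *et al.* (1995) used such a relation to estimate whole functions. Plaskota (1995) asked what becomes of these relations for adaptive designs. He observed that the difference of two noisy values at one point is a random number with known distribution. An adaptive design can therefore run any Monte Carlo method, and for multivariate integration the gain is very large.

He left open whether this is the only way to gain, that is, whether adaption can help in the statistical setting when randomization does not. The evidence from regression over smoothness classes was negative. Golubev (1992), Castro *et al.* (2005) and Bull (2013) found no improvement of the exponent for the Sobolev, Hölder and Besov problems that they considered.

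We answer the question, and we give the adaptive counterpart of the relation to optimal recovery for solid classes. A class is solid if it is closed under decreasing absolute values, as the usual bodies of wavelet coefficients are. The main conclusions are these.

- Adaption can improve the polynomial rate of regression over a Hilbert–Sobolev ball, for a loss for which randomization is useless (Theorem 1).

- For every bounded solid class on a finite set and every monotone norm, the adaptive minimax error is determined, up to logarithms, by Monte Carlo errors for exact data. However, these errors must be taken on the truncations $\{f\in F:\|f\|_\infty\le a\}$, not only on $F$ (Theorem 2).

- For Sobolev classes of integer smoothness $r>\sum1/p_i$, with mixed norms in the class and in the loss, the optimal exponents have a closed form. Adaption replaces the dimension $d$ by combinatorial dimensions between $d/2$ and $d$ (Theorem 3).

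Thus Monte Carlo does account for all polynomial gains on solid classes, once the class is localized. Localization matters because noise changes which functions are hardest. Randomization may be powerless against the functions that are hardest for exact data, and effective against those that are hardest for noisy data.

For linear functionals on bounded convex solid classes on finite sets this does not happen. There, adaption helps only if randomization helps for exact data (Theorem 4).

## 2 Nonadaptive, adaptive, and randomized designs

Let $F$ be a class of real functions on a set $D$, and let $S$ be a linear mapping into a normed space. Except in Theorem 4, $S$ is the identity. For an unknown $f\in F$ we observe
$$y_i=f(t_i)+x_i,\qquad 1\le i\le n,$$
where the $x_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$ is known. The error of an estimator $\varphi$ is
$$\sup_{f\in F}\big(E\|S(f)-\varphi\|^2\big)^{1/2}.$$

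The design is *nonadaptive* if the $t_i$ are fixed, and *adaptive* if $t_i$ is a measurable function of $y_1,\dots,y_{i-1}$. Points may be repeated. The minimal errors with at most $n$ observations are denoted by
$$R_{\rm non}(n,\sigma)\qquad\text{and}\qquad R_{\rm adp}(n,\sigma).$$
In a *randomized* method, the design and the estimator may also depend on a uniform variable $\omega\in[0,1]$ independent of the noise. The corresponding minimal errors are $R^{\rm ran}_{\rm non}(n,\sigma)$ and $R^{\rm ran}_{\rm adp}(n,\sigma)$.

Plaskota's device produces $\omega$ from two observations. Hence
$$R_{\rm adp}(n+2,\sigma)\le R^{\rm ran}_{\rm adp}(n,\sigma)\le R_{\rm adp}(n,\sigma),\qquad\sigma>0.\tag{1}$$

**Remark 1** *A randomized method can add artificial noise to its data. For a fixed design, we may do so without randomizing the final method. Indeed, by Jensen's inequality, averaging the estimator over the artificial noise does not increase its error.*

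We write $1_A$ for the indicator of $A$ and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive constants that may change from line to line. The symbol $\asymp$ means equality up to constant factors.

## 3 What is known in different settings

### 3.1 Worst case setting

For exact data and convex symmetric classes, adaption alone gains at most a factor of two:
$$R_{\rm adp}(n,0)\le R_{\rm non}(n,0)\le2R_{\rm adp}(n,0).\tag{2}$$
See Gal and Micchelli (1980) and Traub and Woźniakowski (1980).

### 3.2 Randomized setting

Heinrich showed that (2) has no analogue for randomized methods. His examples include linear functionals (Heinrich, 2024). General bounds on the gain, mainly for arbitrary linear information, are given by Krieg *et al.* (2024).

The work closest to ours is Heinrich (2023). It determines, up to logarithms, the randomized errors for exact data for embeddings of finite-dimensional spaces with two mixed norms. The algorithm estimates the norms of the rows of a matrix by sampling and then reads the largest rows. We use this idea of screening rows in Theorem 1. Lemma 2 below treats any number of mixed norms together with an amplitude constraint, by a different search. Heinrich's gains are gains from randomization, so they do not settle Plaskota's question.

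### 3.3 Statistical setting

For univariate Sobolev balls and $L_2$ loss, adaption does not even improve the asymptotic constant (Golubev, 1992). It does not improve the exponent for Hölder balls in $L_2$ (Castro *et al.*, 2005), nor for Besov balls in the uniform norm (Bull, 2013). The last two papers do obtain faster rates for certain nonconvex classes. For fixed designs and Besov balls, the joint dependence of the error on $n$ and $\sigma$ is studied by DeVore *et al.* (2025).

Gains from adaption are known for nonlinear targets. Examples are the support of a sparse or structured signal (Haupt *et al.*, 2011; Castro and Tánczos, 2015) and a nearly best arm of a linear bandit (Maiti *et al.*, 2026). The last paper also exploits the fact that estimating the norm of a block is cheaper than estimating the block.

## 4 Adaption may help when randomization does not

### 4.1 An example

Let $D=[0,1]^2$ and let $F$ be the unit ball of $H^r(D)$. We use the norm of $L_\infty(L_2)$,
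$$\|g\|=\operatorname*{ess\,sup}_{u_1}\Big(\int_0^1g(u_1,u_2)^2\,du_2\Big)^{1/2}.$$
If $u_1$ is time, this asks for a small mean square error at every moment.

**Theorem 1** *Let $r\ge3$ be an integer. For exact data,*
$$R_{\rm non}(n,0)\asymp R^{\rm ran}_{\rm adp}(n,0)\asymp n^{-(2r-1)/4}.$$
*For every fixed $\sigma\in(0,1]$,*
$$R_{\rm non}(n,\sigma)\asymp R^{\rm ran}_{\rm non}(n,\sigma)\asymp n^{-(2r-1)/(4r+2)},\qquad R_{\rm adp}(n,\sigma)\asymp n^{-r/(2r+2)}.$$
*The last order is attained by a design with two stages.*

Randomization is thus useless in both natural senses. It does not help for exact data, even together with adaption, and it does not help nonadaptive designs for noisy data. Nevertheless, adaption improves the exponent, for $r=3$ from $5/14$ to $3/8$.

Here is the reason. For exact data, one narrow bump is as hard as any function, and no sampling scheme finds it quickly. But such a bump is relatively tall, so noise hides it poorly. With noise, the hardest function for a fixed design consists of many low bumps along one unknown row. Recognizing this row takes less precision than estimating it. An adaptive design pays for high precision only in the rows that need it.

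### 4.2 Solid classes

Let $D$ be a finite set. A nonempty class $F\subset\mathbb R^D$ is *solid* if $f\in F$ and $|g|\le|f|$ imply $g\in F$. Convexity is not required. A norm on $\mathbb R^D$ is *monotone* if $|g|\le|f|$ implies $\|g\|\le\|f\|$.

For a solid class $G$ and real $m\ge0$, put
$$e^{\rm wor}(m,G)=\min_{Q\subset D,\ |Q|\le m}\ \sup_{f\in G}\|f1_{D\setminus Q}\|.$$
This is the minimal error of deterministic methods, adaptive or not, that use at most $m$ exact values. Indeed, if $Q$ is the set read on the input $0$, the inputs $\pm f1_{D\setminus Q}$ cannot be distinguished.

Let $e^{\rm ran}(m,G)$ be the minimal error of adaptive randomized methods whose expected number of exact values is at most $m$ for each $f\in G$. Define
$$F_a=\{f\in F:\|f\|_\infty\le a\},\qquad n_a=n\min(1,a^2/\sigma^2),$$
and
$$\Phi^{\rm wor}(n,\sigma)=\sup_{a>0}e^{\rm wor}(n_a,F_a),\qquad \Phi^{\rm ran}(n,\sigma)=\sup_{a>0}e^{\rm ran}(n_a,F_a).$$
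Roughly, $n_a$ is the number of values that $n$ observations can determine to precision $a$.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $D$ be finite, let the norm be monotone, and let $F$ be solid with $\|f\|_\infty\le B$ on $F$. Let $n\ge1$, $\sigma>0$ and $L=\log(e+n+B/\sigma)$. Then*
$$\tfrac17\Phi^{\rm wor}(2n,\sigma)\le R^{\rm ran}_{\rm non}(n,\sigma),\qquad R_{\rm non}(CnL^2,\sigma)\le CL\,\Phi^{\rm wor}(n,\sigma),\tag{3}$$
$$\tfrac15\Phi^{\rm ran}(2n,\sigma)\le R^{\rm ran}_{\rm adp}(n,\sigma),\qquad R_{\rm adp}(CnL^3,\sigma)\le CL\,\Phi^{\rm ran}(n,\sigma).\tag{4}$$

The size of $D$ does not enter. Suppose that randomization gains at most a factor $\Gamma$ on every truncation, in the sense that $e^{\rm wor}(2n_a,F_a)\le\Gamma e^{\rm ran}(2n_a,F_a)$ for all $a$. Then
$$R_{\rm non}(CnL^2,\sigma)\le CL\,\Gamma\,R_{\rm adp}(n,\sigma).$$
Conversely, any gap between $\Phi^{\rm wor}$ and $\Phi^{\rm ran}$ that survives the logarithmic factors is a gain of adaptive designs over all nonadaptive ones, including random ones.

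The main point is the lower bound in (4). A noisy design may collect a little information at each of $n$ points, whereas the exact method may visit only about $na^2/\sigma^2$ points. For Boolean decision problems, such weak observations can be substantially more useful than the corresponding number of exact ones (Ben-David and Blais, 2020). We show that solidity removes this advantage.

### 4.3 Sobolev classes with mixed norms

For $p=(p_1,\dots,p_d)\in[1,\infty]^d$, the norm $\|g\|_p$ on $[0,1]^d$ is computed by taking the $L_{p_d}$ norm in the last variable, then the $L_{p_{d-1}}$ norm in the preceding one, and so on. Let $r$ be an integer with $r>\sum_i1/p_i$, and let
$$F=\Big\{f\in C([0,1]^d):\sum_{|\gamma|\le r}\|\partial^\gamma f\|_p\le1\Big\},$$
with weak derivatives. The error is measured in $\|\cdot\|_q$, where $q\in[1,\infty]^d$.

For $I\subset[d]$ put
$$s_I=r-\sum_{i\in I}\frac1{p_i},\qquad \rho_I=s_I+\sum_{i\in I}\frac1{q_i},$$
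$$d_I=\max_{0\le j\le d}\big(\#\{i\le j:i\notin I\}+\#\{i>j:i\in I\}\big).$$
Thus $d_I$ is the length of the longest nondecreasing subsequence of the zero-one word $1_I$, and $d/2\le d_I\le d$. Define
$$\alpha_{\rm non}=\min_I\frac{\rho_I}{2s_I+d},\quad \beta_{\rm non}=\min_I\frac{\rho_I}{d},\quad \alpha_{\rm adp}=\min_I\frac{\rho_I}{2s_I+d_I},\quad \beta_{\rm adp}=\min_I\frac{\rho_I}{d_I}.$$
For $*\in\{{\rm non},{\rm adp}\}$ let
$$\Psi_*(n,\sigma)=n^{-\beta_*}+(\sigma^2/n)^{\alpha_*}.$$

**Theorem 3** *Let $r>\sum_i1/p_i$ be an integer. There are $c,C>0$, depending only on $r,d,p,q$, such that for $n\ge2$ and $0\le\sigma\le1$,*
$$c\,\Psi_{\rm non}(n,\sigma)\le R^{\rm ran}_{\rm non}(n,\sigma)\le R_{\rm non}(n,\sigma)\le C(\log n)^C\,\Psi_{\rm non}(n,\sigma),$$
$$c\,\Psi_{\rm adp}(n,\sigma)\le R^{\rm ran}_{\rm adp}(n,\sigma)\le C(\log n)^C\,\Psi_{\rm adp}(n,\sigma).$$
*For $\sigma>0$ the second line also holds for $R_{\rm adp}(n,\sigma)$.*

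The remaining quantity $R_{\rm adp}(n,0)$ is covered by (2).

If neither norm is mixed, then $s_I$ and $\rho_I$ depend only on $|I|$. Since $d_I=d$ for every final segment $I$ of $[d]$, adaption does not change the exponents. This agrees with the negative results in Section 3.3. Two other cases deserve mention. In both, the rates are up to logarithms and the noise level is fixed.

- Adaption can improve the exponent for the ordinary $L_2$ loss. For $d=5$, $r=2$ and $p=(1,\infty,\infty,\infty,\infty)$, we have $\alpha_{\rm non}=3/14$ and $\alpha_{\rm adp}=2/9$.

- One can benefit from noise in regression. Take $d=2$, $r=1$, $p=(4/3,\infty)$ and $q=(\infty,1)$. Exact data give $n^{-1/8}$, both for deterministic adaptive designs and for random nonadaptive ones. Noisy data give $n^{-1/10}$ for nonadaptive designs, but $n^{-1/6}$ for adaptive ones.

### 4.4 Linear functionals

**Theorem 4** *Let $D$ be finite, let $F$ be bounded, convex and solid, and let $S$ be a linear functional. For all integers $n\ge1$ and all $\sigma>0$,*
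$$R_{\rm non}(2n,\sigma)\le R_{\rm non}(n,0)+4R_{\rm adp}(n,\sigma).$$
*In particular, if $R_{\rm non}(n,0)\le\Gamma R^{\rm ran}_{\rm adp}(n,0)$, then $R_{\rm non}(2n,\sigma)\le(\Gamma+4)R_{\rm adp}(n,\sigma)$.*

## 5 Proofs

We prove Theorems 2, 3, 1 and 4, in this order. In Sections 5.1 and 5.2 we rescale so that $\sigma=1$.

### 5.1 Lower bounds in Theorem 2

Take a randomized method with $n$ observations, estimator $\varphi$ and error $R$. Fix $a>0$ and $f\in F_a$. Let $\xi_t$, $t\in D$, be independent random signs, and apply the method to $\xi f\in F$. Let $k_t$ be the number of observations at $t$, and $Y_t$ their sum.

For a random vector $X$, monotonicity and convexity of the norm give
$$E\|X\|\ge\big\|E|X|\big\|.\tag{5}$$
The same holds for conditional expectations.

*Nonadaptive designs.* Here $k_t$ depends only on $\omega$. Put
$$Q=\{t:P(a^2k_t>1)>1/2\}.$$
For $t\in Q$ we have $Ek_t\ge\frac12\max(1,a^{-2})$, so $|Q|\le2n_a$.

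Suppose that $a^2k_t\le1$. Given $\omega$, the two densities of the data for $\xi_t=\pm1$ have a minimum whose integral is at least $2P(\mathcal N(0,1)>1)>2/7$. Therefore
$$E\big(|\xi_tf(t)-\varphi(t)|\ \big|\ \omega\big)\ge\tfrac27|f(t)|.$$
For $t\notin Q$ this applies with probability at least $1/2$. By (5), $\|f1_{D\setminus Q}\|\le7R$. As $Q$ does not depend on $f$, the lower bound in (3) follows.

*Adaptive designs.* If $a\ge1$, we add artificial noise to exact values and obtain $e^{\rm ran}(n,F_a)\le R$. Let $a<1$. We shall reproduce the distribution of the noisy data while reading few values of $f$.

Given $\omega$, the data collected up to any fixed time have density $\prod_tM_t$ with respect to the standard Gaussian measure, where
$$M_t=\exp\big(-k_tf(t)^2/2\big)\cosh\big(f(t)Y_t\big).$$
Put $\lambda=e^{-a^2/2}$, so that $M_t\ge\lambda^{k_t}$. Let $M_t'(y)$ be the value of $M_t$ after one more observation $y$ at $t$. Its standard Gaussian mean in $y$ is $M_t$.

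In the simulation, each point is *closed* until we read the exact value $f(t)$, and *open* afterwards. A request for an observation at $t$ is served as follows.

1. If $t$ is closed, open it with probability $1-\lambda$.
2. If $t$ is still closed, return a fresh standard Gaussian number.
3. If $t$ is open, return a number whose density with respect to the standard Gaussian measure is
$$y\mapsto\frac{M'_t(y)-\lambda^{k_t+1}}{M_t-\lambda^{k_t+1}}.$$

The denominator is positive, the numerator is nonnegative, and the mean is one. So step 3 specifies a probability density, and it uses only $f(t)$ and the earlier answers.

We claim that, given $\omega$, the answers and the set $O$ of open points have joint density
$$\prod_{t\notin O}\lambda^{k_t}\prod_{t\in O}\big(M_t-\lambda^{k_t}\big).\tag{6}$$
This is true at the start. The next requested point $t$ is determined by $\omega$ and the earlier answers, and only its factor changes. If $t$ remains closed, that factor becomes $\lambda^{k_t+1}$. The total weight with which $t$ is open after step 1 is
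$$(M_t-\lambda^{k_t})+(1-\lambda)\lambda^{k_t}=M_t-\lambda^{k_t+1}.$$
Step 3 turns this into $M_t'(y)-\lambda^{k_t+1}$, which proves (6).

Summing (6) over $O$ gives $\prod_tM_t$. Thus the simulated answers have exactly the distribution of the noisy data for $\xi f$.

After the last answer, we also read $f$ at every closed point with $a|Y_t|>1$. Let $Q$ be the set of all points read, and output $f1_Q$.

The expected number of points opened in step 1 is at most $n(1-\lambda)\le na^2/2$. To count the others, let $Z_t$ be the sum of the answers given at $t$ in step 2. Each such answer increases $\sum_tZ_t^2$ by one in conditional mean, so $E\sum_tZ_t^2\le n$. At closed points $Y_t=Z_t$, and hence at most $a^2\sum_tZ_t^2$ additional points are read. Altogether,
$$E|Q|\le2na^2=2n_a.$$

It remains to bound the error. The set $U=\{t:a|Y_t|\le1\}$ contains $D\setminus Q$ and depends only on $\omega$ and the data. In the noisy experiment,
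$$P(\xi_t=\pm1\mid\omega,y)=\frac{\exp(\pm f(t)Y_t)}{2\cosh(f(t)Y_t)}.$$
For $t\in U$, both probabilities are at least $1/(1+e^2)>1/10$. So the conditional mean of $|\xi_tf(t)-\varphi(t)|$ is at least $|f(t)|/5$. The conditional form of (5) gives
$$E\|f1_{D\setminus Q}\|^2\le E\|f1_U\|^2\le25\,E\|\xi f-\varphi\|^2\le25R^2.$$
Hence $e^{\rm ran}(2n_a,F_a)\le5R$, as required.

### 5.2 Upper bounds in Theorem 2

We combine the shrinkage argument of Donoho *et al.* (1995) with a telescoping sum, as in multilevel Monte Carlo (Heinrich, 1998). Let $\Phi$ be $\Phi^{\rm wor}(n,1)$ or $\Phi^{\rm ran}(n,1)$. We may assume $F\ne\{0\}$.

Put $a_j=2^{-j}\max(B,1)$, and let $J$ be the first index with $na_J^2\le1/2$. Then $4^J\le8e^{3L}$, so $J\le CL$.

A method with expected cost at most $1/2$ reads nothing with probability at least $1/2$, and this event does not depend on the input. Comparing the inputs $\pm g$ shows that $\|g\|\le\sqrt2\,\Phi$ on $F_{a_J}$. Since $2^{-J}F\subset F_{a_J}$,
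$$0<H:=\sup_{f\in F}\|f\|\le2^J\sqrt2\,\Phi.\tag{7}$$

*Methods for exact data.* For $0\le j<J$, choose a method for $F_{a_j}$ with cost at most $n_{a_j}$ and error at most $2\Phi$. In the deterministic case, choose it nonadaptive and call it $A_j$.

In the randomized case, abort the method if it asks for more than $2n_{a_j}$ values, and restart it with fresh randomness. Output zero after $2J$ unsuccessful attempts. Call this method $A_j$. Each attempt is completed with probability at least $1/2$, so the mean square error of $A_j$ is at most
$$8\Phi^2+4^{-J}H^2\le10\Phi^2.$$
It never uses more than $4Jn_{a_j}$ values. We let every $A_j$ be defined, with the same limit on its cost, for arbitrary sequences of answers.

*An ideal estimator.* For $1\le j\le J$ and $t\in D$, let $z_j(t)$ be the mean of $\lceil C_1L/a_j^2\rceil$ observations at $t$. We regard these independent means as drawn in advance, and pay for one only when it is first used.

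Let $\tilde z_j(t)$ be the point of $[f(t)-a_j/2,f(t)+a_j/2]$ nearest to $z_j(t)$. Then
$$P\big(z_j(t)\ne\tilde z_j(t)\big)\le2e^{-C_1L/8}.$$
Put $f_0=0$ and
$$f_j=\operatorname{sign}(\tilde z_j)\,\big(|\tilde z_j|-a_j/2\big)_+.$$
Each $f_j(t)$ lies between $0$ and $f(t)$, at distance at most $a_j$ from $f(t)$. By solidity,
$$f_{j+1}-f_j\in F_{a_j},\qquad f-f_J\in F_{a_J}.$$
Conditioning on all the means, we see that
$$\sum_{j<J}A_j(f_{j+1}-f_j)$$
has error at most $CL\Phi$.

*The actual estimator.* Run the same computation with $z_j$ in place of $\tilde z_j$. Replace the result by zero if its norm exceeds $2H$. This replacement never increases the error, and it bounds the error by $3H$.

The two computations agree unless one of the means used differs from its ideal version. At most $CnL^2$ means are used, and each is independent of the past at its first use. The contribution of disagreement to the mean square error is therefore at most
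$$CH^2nL^2e^{-C_1L/8}.$$
By (7), this is at most $C\Phi^2$ if $C_1$ is a large absolute constant.

One value for $A_j$ costs at most $C(1+L/a_j^2)$ observations, and
$$n_{a_j}(1+L/a_j^2)\le2nL.$$
In the deterministic case we get a fixed design of size at most $CnL^2$. In the randomized case we use at most $CnL^3$ observations, and (1) removes the randomization. Theorem 2 is proved.

### 5.3 Discretization

Let $K=2^\ell$ and divide $[0,1]^d$ into $K^d$ equal cells. We identify an array on $[K]^d$ with the corresponding step function, and this defines its mixed norms.

Fix a product grid of $r^d$ nodes inside the unit cube. Let $P_\ell f$ interpolate $f$ on each cell, at the scaled nodes, by a polynomial of degree less than $r$ in each variable. Put $P_{-1}=0$. Let $\theta^{\ell,\nu}(x)$ be the value of $f-P_{\ell-1}f$ at node $\nu$ of cell $x$. Then
$$P_\ell f-P_{\ell-1}f=\sum_{\nu,x}\theta^{\ell,\nu}(x)\,\phi_{\ell,\nu,x},$$
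where the Lagrange functions $\phi_{\ell,\nu,x}$ are uniformly bounded and supported in their cells. Also, $P_\ell f\to f$ uniformly. Thus estimators of the arrays give an estimator of $f$ whose error is at most $C$ times the sum of their errors.

An entry of $\theta^{\ell,\nu}$ is a combination of at most $r^d+1$ values of $f$ with bounded coefficients. At constant cost we can therefore observe it with fresh Gaussian noise of known variance at most $C\sigma^2$.

**Lemma 1** *For $f\in F$ we have $\|\theta^{\ell,\nu}\|_p\le CK^{-r}$.*

*Proof.* Let $g=\sum_{|\gamma|=r}|\partial^\gamma f|$, extended by zero. For a cube $Q$ of side $h$, the averaged Taylor polynomial $\pi_Q$ of degree less than $r$ satisfies
$$|f(u)-\pi_Q(u)|\le C\int_Q|u-v|^{r-d}g(v)\,dv$$
for almost all $u\in Q$. See Brenner and Scott (2008, Sections 4.1–4.3).

Choose $b_i\in(1/p_i,1]$ if $p_i>1$, and $b_i=1$ if $p_i=1$, so that $\sum b_i\le r$. The right side is at most
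$$Ch^r\int_Q\prod_i h^{-1}\Big|\frac{u_i-v_i}{h}\Big|^{b_i-1}g(v)\,dv.$$
The $i$th factor depends continuously on $u_i$ in the norm conjugate to $L_{p_i}$. So this integral is continuous in $u$, and the bound holds everywhere on $Q$. Hence
$$|f-\pi_Q|\le Ch^r\,(\kappa_h*g)\quad\text{on }Q,\qquad \kappa_h(w)=\prod_ih^{-1}|w_i/h|^{b_i-1}1_{\{|w_i|\le h\}}.$$

In one variable, Hölder's inequality bounds such a convolution at $u$ by $Ch^{-1/p_i}\|g\|_{L_{p_i}(u-h,u+h)}$. Its values on a grid of spacing $h$, viewed as a step function, thus have norm at most $C\|g\|_{p_i}$. Apply this to one variable at a time, beginning with the last, and use Minkowski's integral inequality. We find that the values of $\kappa_h*g$ on any product grid of spacing $h$ have mixed norm at most $C\|g\|_p$.

For $\ell\ge1$, the functional $\theta^{\ell,\nu}(x)$ annihilates polynomials of degree less than $r$. It uses points from a fixed finite pattern in the parent cell of $x$. As the parent varies, each position in the pattern runs over a product grid of spacing $h=2/K$. This proves the claim for $\ell\ge1$. For $\ell=0$, use also that the averaged Taylor polynomial is bounded by $C\|f\|_{L_1}$. ∎

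### 5.4 A Monte Carlo search

Let $G=\{\theta\in\mathbb R^{[K]^d}:\|\theta\|_p\le\eta\}$, with error measured in $\|\cdot\|_q$. For $k\in\{1,2,4,\dots,K\}^d$ put
$$V_p(k)=\prod_i(k_i/K)^{1/p_i},\qquad W(k)=\max_{1\le j\le d}\ K\prod_{i<j}k_i\prod_{i>j}\frac K{k_i}.$$

**Lemma 2** *There is $C=C(d)$ such that, with $\Lambda=C(\ell+1)^C$, for all $m\ge0$ and $a>0$,*
$$e^{\rm ran}(\Lambda m,G_a)\le\Lambda\max_{k:\,W(k)>m}\min\Big(a,\frac{\eta}{V_p(k)}\Big)V_q(k).\tag{8}$$
*The same bound holds for $e^{\rm wor}$ if $W(k)$ is replaced by $K^d$. An empty maximum is zero.*

*Proof.* If $m\ge K^d$, we read the whole array. Otherwise let $\Delta$ be the maximum in (8). Taking $k=(K,\dots,K)$ shows that $\Delta\ge b_0:=\min(a,\eta)$. Also, $\|\theta\|_\infty\le K^db_0$ on $G_a$. We shall search the sets
$$U_b=\{x:|\theta(x)|>b\},\qquad b=2^ib_0,\quad0\le i<d\ell.$$

*Tests.* View $[K]^d$ as the leaves of the tree of prefixes. Put $\lambda=\lceil C_2(\ell+1)\rceil$. For each inner node and each $\kappa\in\{1,2,4,\dots,K\}$, draw in advance a list of $\lambda K/\kappa$ independent uniform children.

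Fix $b$. A leaf is *accepted* if it belongs to $U_b$. Recursively, a node of depth $i-1$ is accepted for $(k_i,\dots,k_d)$ if at least $3\lambda/4$ entries of its list for $k_i$ are accepted for $(k_{i+1},\dots,k_d)$. Testing a node of depth $i$ takes at most $\prod_{j>i}(\lambda K/k_j)$ values.

For a node of depth $i-1$, let $N$ be the number of all its children accepted for $(k_{i+1},\dots,k_d)$. Given the lists at deeper nodes, the count in its test is binomial with mean $\lambda N/k_i$. By Chernoff's bound, except with probability $e^{-c\lambda}$,
$$\text{the node is accepted if }N\ge k_i,\quad\text{and rejected if }N<k_i/2.\tag{9}$$
For large $C_2$, property (9) holds simultaneously for all nodes, strings and values of $b$, with probability at least $1-K^{-2d}$.

*The method.* For every $b$ and every $k$ with $W(k)\le m$, start at the root. At a visited node of depth $i-1$, test all $K$ children for $(k_{i+1},\dots,k_d)$. If fewer than $2k_i$ are accepted, visit the accepted ones. Otherwise visit none. This takes at most
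$$\sum_{i=1}^d K\prod_{j<i}(2k_j)\prod_{j>i}\frac{\lambda K}{k_j}\le d(2\lambda)^dW(k)$$
values. The total cost is at most $\Lambda m$. We output the entries that were read, and zero elsewhere.

*The error.* Assume that (9) holds throughout. Give each $x\in U_b$ a *type* $k$, defined in the order $k_d,\dots,k_1$. Namely, $k_i$ is the largest value for which the ancestor of $x$ at depth $i-1$ is accepted for $(k_i,\dots,k_d)$. Such a value exists, since this ancestor has at least one accepted child. By (9) and maximality, it has fewer than $2k_i$ accepted children.

Let $U_{b,k}$ be the set of points of type $k$. The search for $k$, if performed, reads all of $U_{b,k}$. In the prefix tree of $U_{b,k}$, a node of depth $i-1$ has fewer than $2k_i$ children. Therefore
$$\|1_{U_{b,k}}\|_q\le2^dV_q(k).$$

If $U_{b,k}$ is nonempty, the root is accepted for $k$. By (9), $U_b$ then contains the leaves of a tree with at least $k_i/2$ children at every node of depth $i-1$. Hence $b\,2^{-d}V_p(k)\le\eta$, and also $b<a$. So
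$$b\,\|1_{U_{b,k}}\|_q\le4^d\Delta\qquad\text{whenever }W(k)>m.$$

The unread part of $|\theta|$ is pointwise at most
$$b_0+\sum_b\ \sum_{k:\,W(k)>m}2b\,1_{U_{b,k}}.$$
Its norm is at most $C(\ell+1)^{d+1}\Delta$. Failure of (9) adds at most $K^{-2d}(K^db_0)^2\le\Delta^2$ to the mean square error. This proves (8).

For $m=0$, inequality (8) bounds $\sup_{G_a}\|\theta\|_q$. The deterministic bound follows by reading everything when $m\ge K^d$, and nothing otherwise. ∎

### 5.5 Upper bounds in Theorem 3

Take $\eta=CK^{-r}$ as in Lemma 1, and write $k_i=K^{1-z_i}$ with $z\in[0,1]^d$. Put
$$s(z)=r-\sum_i\frac{z_i}{p_i},\qquad\rho(z)=s(z)+\sum_i\frac{z_i}{q_i}.$$
In the adaptive case let
$$w(z)=\max_j\Big(1+\sum_{i<j}(1-z_i)+\sum_{i>j}z_i\Big),$$
so that $W(k)=K^{w(z)}$ and $w(1_I)=d_I$. In the nonadaptive case let $w(z)=d$. Let $\alpha,\beta,\Psi$ be the corresponding quantities of Section 4.3.

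The functions $s,\rho$ are affine and $w$ is convex. The inequalities
$$\rho\ge\beta w,\qquad\rho\ge\alpha(2s+w)\tag{10}$$
hold at the vertices of $[0,1]^d$ by definition, and hence on the whole cube. Taking $I=\emptyset$ shows that $\alpha<1/2$.

By Remark 1, we may raise the standard deviation of the noise in every observed entry to exactly $\tau=C\max(\sigma,n^{-r})$. Apply Lemma 2 with $m=n\min(1,a^2/\tau^2)$. A term of the maximum is at most
$$CK^{-\rho}\min(1,aK^s),$$
and it occurs only if $K^w>n$ or $a^2<\tau^2K^w/n$. In the first case, (10) bounds it by $Cn^{-\beta}$. In the second case it is at most
$$CK^{-\rho}(a^2K^{2s})^\alpha\le CK^{-\rho+\alpha(2s+w)}(\tau^2/n)^\alpha\le C(\tau^2/n)^\alpha.$$
Since $2s_I+w(1_I)\le(2r+1)w(1_I)$, we have $(2r+1)\alpha\ge\beta$. So both bounds are at most $C\Psi(n,\sigma)$. For the solid class $G$, the appropriate $\Phi$ therefore satisfies
$$\Phi(\Lambda n,\tau)\le C\Lambda\,\Psi(n,\sigma).$$

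By Lemma 1, $\|\theta^{\ell,\nu}\|_\infty\le CK^{-s_{[d]}}$, and $s_{[d]}>0$. We may thus discard all levels $\ell>C\log n$, with error at most $Cn^{-\beta}$.

Apply Theorem 2 to each of the remaining $O(\log n)$ arrays. Here $B\le C$, $L\le C\log n$ and $\Lambda\le C(\log n)^C$. We obtain error at most $C(\log n)^C\Psi(n,\sigma)$ with $Cn(\log n)^C$ observations. Rescaling $n$ gives the stated upper bounds. For $\sigma>0$, (1) gives the bound for $R_{\rm adp}$.

### 5.6 Lower bounds in Theorem 3

Fix $I\subset[d]$ and any integer $K\ge1$. Let $\psi\ne0$ be smooth and supported inside the unit cube, with $0\le\psi\le1$. For $A\subset[K]^d$, let $\psi_A$ be the sum of its scaled copies on the cells of $A$.

Call $A$ *thin* if, for each $i\in I$, every node of depth $i-1$ in its prefix tree has only one child. Then, for every vector of exponents $p'$,
$$\|1_A\|_{p'}\le K^{-\sum_{i\in I}1/p'_i}.\tag{11}$$
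Consequently $a\psi_A\in F$ for all thin $A$, if $a=cK^{-s_I}$ with $c$ small.

For adaptive designs, choose $j$ attaining the maximum in the definition of $d_I$. Put
$$J=\{i\le j:i\notin I\},\qquad J'=\{i>j:i\in I\}.$$
For $u\in[K]^J$ and $v\in[K]^{J'}$, let $Z(u,v)$ consist of the cells $x$ with $x_J=u$, $x_{J'}=v$, and $x_i=1$ for all $i\in I$ with $i\le j$. These are $M=K^{d_I}$ disjoint blocks. Choose $v(u)$ uniformly and independently for each $u$.

For nonadaptive designs, put $J=[d]\setminus I$ and $J'=I$. The blocks $Z(u,v)$ are now the $M=K^d$ single cells. Choose one uniform $v$ and put $v(u)=v$ for all $u$.

In both cases, $A=\bigcup_uZ(u,v(u))$ is thin and has volume $K^{-|I|}$. With independent uniform $\xi_u\in\{0,1\}$, let
$$f=a\sum_u\xi_u\psi_{Z(u,v(u))}\in F.$$

Take any randomized method of the relevant kind, and let $N_u$ be the number of observations in $Z(u,v(u))$. We claim that
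$$K^{-|J|}\sum_uE(N_u\mid\xi_u=0)\le2n/M.\tag{12}$$
For a nonadaptive design this holds because the design is independent of $v$ and $\xi$. For an adaptive design, the data are independent of $v(u)$ when $\xi_u=0$. Thus $E(N_u\mid\xi_u=0)$ is at most $2K^{-|J'|}$ times the unconditional expected number of observations in $\bigcup_vZ(u,v)$. Summing over $u$ gives (12).

Consider the joint distribution of $\omega$, the data, all $v(u')$, and all $\xi_{u'}$ with $u'\ne u$. Let $\delta_u$ be the total variation distance between its versions for $\xi_u=0$ and $\xi_u=1$. The two experiments can be coupled until the block is first visited, so
$$\delta_u\le E(N_u\mid\xi_u=0).$$
For $\sigma>0$, the chain rule for relative entropy and Pinsker's inequality also give
$$\delta_u^2\le\frac{a^2}{4\sigma^2}E(N_u\mid\xi_u=0).$$
By (12), the average of the $\delta_u$ is at most $1/2$ whenever
$$n\le\tfrac14M\max(1,\sigma^2/a^2).\tag{13}$$

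Comparing the two values of $\xi_u$ by the triangle inequality, we get
$$E\int_{Z(u,v(u))}|f-\varphi|\ge\tfrac12(1-\delta_u)\,a\int\psi_{Z(u,v(u))}.$$
The last integral is the same for every block. Under (13), summation over $u$ yields $E\int_A|f-\varphi|\ge caK^{-|I|}$. Hölder's inequality and (11), with $p'$ conjugate to $q$, now give
$$E\|f-\varphi\|_q\ge caK^{-\sum_{i\in I}1/q_i}\ge cK^{-\rho_I}.$$

Write $M=K^w$, where $w=d_I$ or $w=d$. Condition (13) holds for a suitable $K\asymp n^{1/w}$. If $0<\sigma\le1$, it also holds for a suitable $K\asymp(n/\sigma^2)^{1/(2s_I+w)}$. Maximizing over $I$ and these two choices completes the proof of Theorem 3.

### 5.7 Proof of Theorem 1

Here $p=(2,2)$ and $q=(\infty,2)$, and the parameters are as follows.

| $I$ | $s_I$ | $\rho_I$ | $d_I$ |
|---|---|---|---|
| $\emptyset$ | $r$ | $r$ | $2$ |
| $\{1\}$ | $r-\frac12$ | $r-\frac12$ | $1$ |
| $\{2\}$ | $r-\frac12$ | $r$ | $2$ |
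| $\{1,2\}$ | $r-1$ | $r-\frac12$ | $2$ |

Thus
$$\beta_{\rm non}=\beta_{\rm adp}=\frac{2r-1}4,\qquad\alpha_{\rm non}=\frac{2r-1}{4r+2},\qquad\alpha_{\rm adp}=\frac r{2r+2}.$$
All lower bounds follow from Theorem 3. We need upper bounds without logarithms.

Write $|v|^2=K^{-1}\sum_jv_j^2$ for a row $v$ of a $K\times K$ array. Lemma 1 gives
$$\|\theta^{\ell,\nu}\|_q\le K^{1/2}\|\theta^{\ell,\nu}\|_p\le CK^{1/2-r}.$$
Hence $\|f-P_\ell f\|_q\le CK^{1/2-r}$, and $K^2\asymp n$ settles the case of exact data.

If an array $X$ has independent centered Gaussian entries with variances at most $\tau^2$, the chi-square tail bound and a union bound over the rows give
$$E\|X\|_q^2\le C\tau^2.\tag{14}$$
Interpolating averages of equally many observations at each node thus has error at most $C(K^{1/2-r}+Kn^{-1/2})$. The choice $K\asymp n^{1/(2r+1)}$ settles the nonadaptive case.

For the two-stage design, take a power of two $K_0\asymp n^{1/(2r+2)}$ and put $\varepsilon=K_0^{-r}$. Then $K_0^2/\varepsilon^2\asymp n$. Discard the levels with $K^{r-1/2}>K_0^r$, at total error $O(\varepsilon)$. For a remaining array $\theta=\theta^{\ell,\nu}$, put $\kappa=K/K_0$.

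If $\kappa\le1$, estimate each entry in the first stage by an average with variance at most $\varepsilon^2\kappa$. The cost is $O(n\kappa)$, and by (14) the error is $O(\varepsilon\kappa^{1/2})$.

If $\kappa>1$, then $\kappa\le K^{1/(2r)}\le K^{1/6}$. Put
$$\tau=\varepsilon\kappa^{9/8}\le1,\qquad\delta=\varepsilon\kappa^{-1/8},$$
so that $\delta^2/\tau^2\ge K^{-5/12}$. In the first stage, estimate every entry with variance at most $\tau^2$, at cost $O(n\kappa^{-1/4})$.

For a row $v$ observed as $v+X$, compute $T=|v+X|^2-E|X|^2$. Then
$$\big|T-|v|^2\big|\le\tfrac12|v|^2+\frac{2\tau^2\zeta^2}{K}+\big||X|^2-E|X|^2\big|,$$
where $\zeta$ is a centered Gaussian variable of variance at most one. By the Gaussian tail bound and Bernstein's inequality, except with probability $CK\exp(-cK^{1/6})$, all rows satisfy
$$\tfrac12|v|^2-\delta^2\le T\le\tfrac32|v|^2+\delta^2.\tag{15}$$

Mark the rows with $T>4\delta^2$. Under (15), unmarked rows have $|v|^2\le10\delta^2$, and marked rows have $|v|^2>2\delta^2$. By Lemma 1, the number of marked rows is then at most
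$$CK^{1-2r}/\delta^2=CK\kappa^{1/4-2r}.$$
If more rows than this are marked, estimate the array by zero. Otherwise, in the second stage, estimate the entries of the marked rows afresh with variance at most $\delta^2$, and put zero in the other rows. This costs $O(n\kappa^{5/2-2r})$.

Given the first stage, (14) bounds the mean square error by $C\delta^2$ if (15) holds, and by $C$ otherwise. Since $\delta\ge K^{-r-1}$, the exceptional probability is $O(\delta^2)$. So the error for this array is $O(\varepsilon\kappa^{-1/8})$.

The costs and errors form geometric series in $\kappa$, with sums $O(n)$ and $O(\varepsilon)$. Rescaling $n$ by a constant proves Theorem 1.

### 5.8 Proof of Theorem 4

Let $Q$ be an optimal set of at most $n$ points for exact data. For $f\in F$, the functions $\pm f1_{D\setminus Q}$ belong to $F$ and vanish on $Q$. Hence
$$|S(f1_{D\setminus Q})|\le R_{\rm non}(n,0).$$

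Take an adaptive method with error $R$, and let $\lambda_t$ be its expected number of observations at $t$ when $f=0$. Our fixed design takes $k_t=\lfloor\lambda_t\rfloor+1$ observations at each $t\in Q$, at most $2n$ in total.

Let $F_Q$ consist of the functions in $F$ supported in $Q$, and let
$$\mathcal E=\Big\{g\in\mathbb R^Q:\sum_tk_tg(t)^2\le\sigma^2\Big\}.$$
For $g\in F_Q\cap\mathcal E$, the relative entropy of the adaptive data for $0$ with respect to those for $g$ is at most $1/2$. Their total variation distance is then at most $1/2$, and so
$$2R\ge E_0|\varphi|+E_g|S(g)-\varphi|\ge\tfrac12|S(g)|.$$

If the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Here both relative interiors contain zero. Thus $S=S_1+S_2$ on $\mathbb R^Q$, with linear $S_1,S_2$ satisfying
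$$\sup_{F_Q}|S_1|+\sup_{\mathcal E}|S_2|\le4R.$$

Apply $S_2$ to the vector of sample means. This estimator has standard deviation $\sup_{\mathcal E}|S_2|$ and bias at most $R_{\rm non}(n,0)+\sup_{F_Q}|S_1|$. This proves the first assertion. The second follows from $R^{\rm ran}_{\rm adp}(n,0)\le R_{\rm adp}(n,\sigma)$, see Remark 1. ∎

**Remark 2** *We do not claim that the powers of the logarithms in Theorems 2 and 3 are optimal. The lower bounds in Theorem 2 use both the solidity of the class and the monotonicity of the norm. We do not know whether the lower bound in (4) extends to arbitrary linear operators on solid classes.*
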